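# The price of a varying error law in shape restricted regression with errors in both variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on $[0,1]$ is observed at $\nu$ random points, with errors in both variables. The design density is bounded above and below, and the tangent directions of the graph are confined to an angle of size $\alpha<\pi$. The errors have bounded conditional variance and a rotation invariant law, which may depend on the latent point in an unknown way. We prove that the minimax risk in graph distance has the exact order $(\log\log\nu/\log\nu)^{1-\alpha/\pi}$, and that convexity does not improve it. If $\alpha<\pi/2$, in particular for monotone Lipschitz functions, this order is already exact for normal errors whose scale is an unknown measurable function of the latent point, with values in any fixed interval. A constant unknown scale permits the exponent $1$.

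**Keywords.** errors-in-variables, graph distance, shape restrictions, heteroscedastic errors, minimax lower bound

**AMS classification.** 62G08, 62C20, 35R30

## 1 Introduction

Points on the graph of an unknown function $c:[0,1]\to\mathbb R$ are recorded as
$$Z_i=(U_i+V_i,\;c(U_i)+W_i),\qquad i=1,\dots,\nu,$$
where the triples $(U_i,V_i,W_i)$ are i.i.d. and unobserved. The loss is the graph distance $d(c_0,c_1)$, that is, the Hausdorff distance between the graphs.

Pflug and Wets [11] study the consistency of a shape restricted likelihood estimate in this distance. Their errors are independent of $U_i$. For the Euclidean metric, their error density is proportional to $\exp(-s\gamma(|z|))$, with a known profile $\gamma$ and one unknown number $s$. We determine how well $c$ can be estimated when $s$, or the whole profile, may change along the curve. We treat one regressor and the Euclidean metric, and identify $\mathbb R^2$ with $\mathbb C$.

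**Assumptions.** Fix $-\pi/2<\alpha_1<\alpha_2<\pi/2$, $0<f_{min}<1<f_{max}$ and $\sigma>0$.

(i) $c$ belongs to the class $\mathcal C$ of functions with $|c(1/2)|\le1$ whose difference quotients lie in $[\tan\alpha_1,\tan\alpha_2]$.

(ii) $U$ has an unknown density $f$ on $[0,1]$ with $f_{min}\le f\le f_{max}$.

(iii) Given $U$, the law of $(V,W)$ is rotation invariant, and $\mathbb E(V^2+W^2\mid U)\le\sigma^2$.

We also consider the following special case of (iii), for fixed $\sigma^{-2}\le s_{min}<s_{max}$.

(iii′) Given $U=u$, the error has density $\pi^{-1}s(u)\exp(-s(u)|z|^2)$, where $s:[0,1]\to[s_{min},s_{max}]$ is measurable and unknown.

The class $\mathcal C$ is compact in the graph topology. It enters the rate through
$$\theta=1-\frac{\alpha_2-\alpha_1}{\pi}\in(0,1).$$
The letter $C$ denotes positive constants, which may change from line to line and depend only on the fixed quantities. We write $\asymp$ for equality up to such factors.

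**The estimate.** Let $T_{c,g}$ be the image of the measure $g(u)\,du$ under $u\mapsto(u,c(u))$, and let $\phi_T$ be the Fourier transform of a measure $T$. Put $\rho=\min(1,1/\sigma)$. On the circle $|\xi|=\rho$, the characteristic function of $Z$ equals $\phi_{T_{c,g}}$ with
$$g(u)=f(u)\,\mathbb E\big[J_0(\rho|(V,W)|)\mid U=u\big].$$
The Bessel function satisfies $1-x^2/4\le J_0(x)\le1$, so
$$\tfrac34 f_{min}\le g\le f_{max}.\tag{1}$$

Let $\|\cdot\|_\rho$ be the $L^2$ norm for the uniform distribution on this circle, and let $P^\nu$ be the empirical distribution. Among the pairs $(c,g)$ satisfying (i) and (1), fix a sequence which is dense for the norm $\|c\|_\infty+\|g\|_1$. Let $(\hat c^\nu,\hat g^\nu)$ be its first member which minimizes $\|\phi_{T_{c,g}}-\phi_{P^\nu}\|_\rho$ up to $\nu^{-1/2}$. No bandwidth is involved.

We recall what is known for related models. Logarithmic rates for normal errors go back to Fan and Truong [5], and for Hausdorff loss to Genovese et al. [7]. Meister [10] obtained powers of $\log\log\nu/\log\nu$ for compactly supported densities by continuing the characteristic function analytically. Unknown noise with independent components is treated by Gassiat, Le Corff and Lehéricy [6], and Hausdorff rates for it by Capitao-Miniconi, Gassiat and Lehéricy [3]. In these works the measurement error is independent of the latent point. Delaigle and Meister [4] let the error law vary between observations, but it is known or is learned from replicates. Bruni and Koch [2] study the identifiability of normal mixtures with varying covariance. We know of no earlier sharp rate under (iii) or (iii′).

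Our upper bound uses two tools from inverse problems: passing from the far field to the near field [8], and propagating smallness along cones [1]. The main contribution is the matching lower bound. General mechanisms for logarithmic instability are described in [9]. Here we need the exact exponent, and one pair of curves must be indistinguishable on a whole range of circles $|\xi|=\text{const}$ at once.

**Theorem.** Assume (i) and (ii), and put $r_\nu=(\log\log\nu/\log\nu)^\theta$. For all large $\nu$ the following hold.

(a) Under (iii), $\mathbb E\,d(\hat c^\nu,c)\le Cr_\nu$.

(b) For every estimate $\tilde c^\nu$ there is a model satisfying (iii), with $c$ convex, for which $\mathbb E\,d(\tilde c^\nu,c)\ge r_\nu/C$.

(c) If $\theta>1/2$, then (b) holds with (iii′) in place of (iii).

**Proof.** We use Lemmas 1 and 4 of Section 2.

(a) The expected squared $\|\cdot\|_\rho$-error of $\phi_{P^\nu}$ is at most $1/\nu$. Hence, with probability at least $1-\nu^{-1/2}$,
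$$\|\phi_{T_{\hat c^\nu,\hat g^\nu}}-\phi_{T_{c,g}}\|_\rho\le3\nu^{-1/4}.$$
This is at most $k^{-2k}$ for $k=\lfloor\log\nu/(10\log\log\nu)\rfloor$, and Lemma 1 gives $d(\hat c^\nu,c)\le Ck^{-\theta}$. On the exceptional event the loss is bounded.

*The two hypotheses.* Let now $k=\lceil16\log\nu/\log\log\nu\rceil$, so that $k^{-k/3}\le\nu^{-5}$ for large $\nu$. Put
$$\Lambda=k\log^2k\ \text{ if }\theta>1/2,\qquad \Lambda=\log k\ \text{ otherwise.}\tag{2}$$
Fix a small $\varepsilon>0$. Lemma 4 provides convex $c_0,c_1\in\mathcal C$ with $d(c_0,c_1)\ge k^{-\theta}/C$, and power series $g_l(\lambda)=\sum_{j\ge0}\lambda^jg_{lj}$, $l=0,1$. Their coefficients are real functions on $[0,1]$ with
$$|g_{l0}-1|+\sum_{j\ge1}\Lambda^j|g_{lj}|\le\varepsilon,\qquad \int g_{00}=\int g_{10}=:\bar g.\tag{3}$$
Moreover, $T_\lambda=T_{c_1,g_1(\lambda)}-T_{c_0,g_0(\lambda)}$ satisfies
$$|\phi_{T_\lambda}(\xi)|\le k^{-k/3}\qquad\text{whenever }\lambda=|\xi|^2\le\Lambda.\tag{4}$$

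Hypothesis $l$ has regression function $c_l$ and design density $g_{l0}/\bar g$, which satisfies (ii) for small $\varepsilon$. We shall choose the errors so that the densities $p_l$ of $Z$ satisfy
$$\|p_1-p_0\|_\infty\le\nu^{-4}.\tag{5}$$
Their second moments are bounded, so splitting at $|z|=\nu$ gives $\|p_1-p_0\|_1\le C\nu^{-2}$. The laws of the two samples are then at total variation distance at most $C/\nu$. By the triangle inequality, the two risks of any estimate add up to at least $(1-C/\nu)\,d(c_0,c_1)$, which is the required bound.

(b) Let $h$ be the density of Basic Fact 1 in the Appendix. Given $U=u$, take the error density
$$h_{l,u}=g_{l0}(u)^{-1}\sum_{j\ge0}g_{lj}(u)(-\Delta)^jh.$$
It is radial and has integral $1$. By (3), $|h_{l,u}/h-1|\le C/\Lambda$, so it is positive and satisfies (iii). The Fourier transform of $p_1-p_0$ equals $\phi_h(\xi)\phi_{T_{|\xi|^2}}(\xi)/\bar g$ on the compact support of $\phi_h$, and vanishes elsewhere. Thus (4) implies (5).

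(c) The normal error has characteristic function $e^{-t|\xi|^2}$, where $t=1/(4s)$ ranges over an interval $[t_0-t_1,t_0+t_1]$. We first allow $t$ to be random given $U$.

Let $n=\lceil8\log\nu\rceil$, and let $\omega$ be the probability density on this interval proportional to $(2+\cos(\pi(t-t_0)/t_1))^n$. At the endpoints, $\omega\le C2^{-n}$. Since $\Lambda/\log\nu\to\infty$, Leibniz' rule gives
$$|\omega^{(j)}|\le(\pi n/t_1)^j\omega\le(\Lambda/2)^j\omega .$$
By periodicity, $\int\omega^{(j)}=0$ for $j\ge1$. Hence $g_{l0}(u)^{-1}\sum_jg_{lj}(u)\omega^{(j)}$ is a probability density. We take it as the law of $t$ given $U=u$.

For $0\le\lambda\le\Lambda$, integration by parts yields, uniformly in $j$,
$$\int e^{-\lambda t}\omega^{(j)}\,dt=\lambda^j\int e^{-\lambda t}\omega\,dt+O(\Lambda^j2^{-n}).$$
By (3) and (4), the two characteristic functions of $Z$ differ by at most $C\nu^{-5}$ for $|\xi|^2\le\Lambda$. Elsewhere both are bounded by $\exp(-|\xi|^2/(4s_{max}))$. Fourier inversion gives (5).

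It remains to remove the randomization. Cut $[0,1]$ into intervals $I$ of length $\nu^{-2}$. As $U$ has no atoms, there is a measurable function $t^{(l)}$ such that $t^{(l)}(U)$ and $t$ have the same law given $U\in I$, for every $I$. Moving the centre of one of our normal densities by $C\nu^{-2}$ changes it by at most $C\nu^{-2}$ in $L^1$. So replacing $t$ by $t^{(l)}(U)$ preserves the bound $\|p_1-p_0\|_1\le C\nu^{-2}$, and (iii′) now holds. □

## 2 Distinguishable and indistinguishable pairs of regression functions

Fix $R$ so that the disc $|z|\le R$ contains all points within distance $1$ of the rectangle $[0,1]\times[-K,K]$, where $K=\sup_{\mathcal C}\|c\|_\infty$. For the facts about Bessel functions used below, see [13].

**Lemma 1.** Let $c_0,c_1\in\mathcal C$, let $g_0,g_1$ satisfy (1), and put $T=T_{c_1,g_1}-T_{c_0,g_0}$. If $\|\phi_T\|_\rho\le k^{-2k}$, then $d(c_0,c_1)\le Ck^{-\theta}$.

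**Proof.** The measure $|T|$ gives mass at most $Ct$ to any disc of radius $t$. Therefore
$$w(z)=\tfrac14\int Y_0(\rho|z-\zeta|)\,dT(\zeta)$$
is continuous, and it solves $(\Delta+\rho^2)w=T$.

*Far from the graphs.* Let $b_j=\int J_j(\rho|\zeta|)e^{-ij\arg\zeta}\,dT(\zeta)$. By the Jacobi–Anger formula, the numbers $i^jb_j$ are the Fourier coefficients of $\phi_T$ on the circle. Since $|J_j(x)|\le(x/2)^{|j|}/|j|!$,
$$|b_j|\le\min\big(k^{-2k},\;C(\rho R/2)^{|j|}/|j|!\big).$$
Graf's addition theorem gives $w(z)=\frac14\sum_jb_jY_j(\rho|z|)e^{ij\arg z}$ for $|z|>R$. On compact subsets of $(0,\infty)$ we have $|Y_j(x)|\le C|j|!\,(2/x)^{|j|}$. Splitting the sum at $|j|=k$ gives $|w|\le C2^{-k}$ for $2R\le|z|\le10R$. By interior estimates, the first two derivatives of $w$ obey the same bound for $3R\le|z|\le9R$.

*Along a sector.* Let $\Omega$ be the open set between the two graphs, and let $\Sigma=\{|\arg t|<\theta\pi/2\}$. Take $z_0\notin\Omega$ with $|z_0|\le R$. There is a unit complex number $\mathbf e$ such that $z_0+\mathbf e\Sigma$ misses both graphs. If $z_0$ is on or above the upper graph, use the directions $(\alpha_2,\pi+\alpha_1)$. If it is on or below the lower graph, use the opposite directions. If $\operatorname{Re}z_0\notin(0,1)$, take $\mathbf e=\pm1$.

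For $t>0$ and $\zeta'=(\zeta-z_0)/\mathbf e$ we have
$$|z_0+t\mathbf e-\zeta|^2=(t-\zeta')(t-\overline{\zeta'})=:q.$$
Also $Y_0(\rho\sqrt q)=A_1(q)\log q+A_2(q)$ with entire $A_1,A_2$. For $\zeta$ on the graphs, neither $\zeta'$ nor $\overline{\zeta'}$ lies in the convex set $\Sigma$. So $\log q$ continues holomorphically to $t\in\Sigma$, with bounded imaginary part. Hence $\tilde w(t)=w(z_0+t\mathbf e)$ continues to $\Sigma$, and for $|t|\le8R$,
$$|\tilde w''(t)|\le C\int\big(|t-\zeta'|^{-2}+|t-\overline{\zeta'}|^{-2}\big)\,d|T|\le\frac{C}{\operatorname{dist}(t,\partial\Sigma)}.$$

Put $R_p=(pR)^{1/\theta}$ and $H(\tau)=\tau^{\theta-1}\tilde w''(\tau^\theta)$. Then $|H|\le C/\operatorname{Re}\tau$ in the right half disc of radius $R_8$, and $|H|\le C2^{-k}$ on $[R_4,R_6]$.

Fix a small $a>0$ and let $0<x\le R_4$. Apply the two-constants theorem to $H(\cdot+ax)$ in the right half disc of radius $R_7$, slit along $[R_4,R_5]$. By Hopf's lemma, the slit has harmonic measure at least $x/C$ at the point $(1-a)x$. This gives $|H(x)|\le Cx^{-1}e^{-kx/C}$, that is,
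$$t|\tilde w''(t)|\le C\exp(-kt^{1/\theta}/C),\qquad 0<t\le 4R.$$
Taylor's formula at $t=4R$ now yields
$$|w(z_0)|\le C2^{-k}+C\int_0^\infty\exp(-kt^{1/\theta}/C)\,dt\le Ck^{-\theta}.$$
In $\Omega$ the function $w/\cos(\rho\operatorname{Re}z)$ obeys the maximum principle. So $|w|\le Ck^{-\theta}$ throughout $|z|\le R$.

*Conclusion.* Some disc of radius $t=\min(1,d(c_0,c_1))$ is centred on one graph and misses the other. Let $\chi\ge0$ be a smooth function supported in this disc, equal to $1$ on the concentric disc of radius $t/2$, with $|\Delta\chi|\le Ct^{-2}$ and $\chi\le1$. Then
$$t/C\le\Big|\int\chi\,dT\Big|=\Big|\int w\,(\Delta+\rho^2)\chi\Big|\le Ck^{-\theta}.\qquad\square$$

For the lower bound we use two convex curves shaped like a rounded V, which cross each other many times. Let $N=Ak$, where the integer $A$ is chosen in Lemma 4. Until then, no constant depends on $A$. Put $r=N^{-\theta}/32$ and $\alpha_0=(\alpha_1+\alpha_2)/2$. For $\tau=x+iy$ with $y>-3$ and a small $\kappa>0$, define
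$$z(\tau)=\tfrac12+ie^{i\alpha_0}r(3-i\tau)^\theta,\qquad F(\tau)=\frac{\kappa r\,e^{2i\tau}}{(3-i\tau)^3(1-i\tau/N)^N}.$$
The map $z$ is conformal and injective, and
$$\arg z'=\alpha_0+(1-\theta)\arctan\frac{x}{3+y}\in(\alpha_1,\alpha_2).\tag{6}$$

We have $|F'/F|\le C$ for $y\ge-5/2$. On the real axis, $F$ has argument
$$\Phi(x)=2x+3\arctan(x/3)+N\arctan(x/N),\qquad 2\le\Phi'\le4.$$
Let $x_n=\Phi^{-1}(n\pi)$ run through the zeros of $\operatorname{Im}F$ in $[-N,N]$, and let $\pm N'$ be the extreme ones. Put
$$\ell(x)=r(1+|x|)^{\theta-1},\qquad \eta(x)=|F(x)|/\ell(x)\le C\kappa(1+|x|)^{-2}.$$
On the strip $|y|\le2$, $|x|\le N'$, define
$$\tilde u(\tau)=\tfrac12\big(z(\tau)+\overline{z(\bar\tau)}\big),\qquad G_0=\operatorname{Im}\tilde u,\qquad G_1=\operatorname{Im}(\tilde u+F).$$
The function $\tilde u$ is the holomorphic continuation of the abscissa $\operatorname{Re}z(x)$, so $G_0$ and $G_1$ are harmonic.

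**Lemma 2.** Let $\kappa$ be small and fixed, and let $N$ be large. In the strip, $\partial_yG_l\asymp|\nabla G_l|\asymp\ell$. The zero set of $G_0$ is $\Gamma_0=\{y=0\}$, and that of $G_1$ is an analytic curve $\Gamma_1=\{y=\beta(x)\}$ with
$$|\beta|\asymp|\operatorname{Im}F(x)|/\ell,\qquad|\beta|+|\beta'|+|\beta''|\le C\eta\le\tfrac12.\tag{7}$$
The arcs $z(\Gamma_l)$ extend to graphs of convex functions $c_l\in\mathcal C$ with $d(c_0,c_1)\ge\kappa r/C$.

**Proof.** The constants in this proof do not depend on $\kappa$. By (6), $\partial_yG_0=\operatorname{Re}\tilde u'\asymp\ell$. The first three derivatives of $\tilde u$ are $O(\ell)$, while $F$ and its first two derivatives are $O(\ell\eta)$. This gives the gradient bounds, the existence of $\beta$ and the first part of (7). The second part follows by differentiating $G_1(x,\beta(x))=0$ twice, because $\partial_xG_0$ and $\partial_x^2G_0$ vanish for $y=0$.

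The tangent direction of $z(\Gamma_1)$ is
$$\alpha_0+(1-\theta)\arctan\frac{x}{3+\beta}+\arctan\beta'.$$
Its derivative is at least
$$\frac{(1-\theta)(3+\beta-x\beta')}{x^2+(3+\beta)^2}-|\beta''|,$$
which is positive for small $\kappa$. At $x=\pm N'$ we have $\beta=0$, and $\beta'$ is exponentially small. So the direction stays in $[\alpha_1+1/(CN),\,\alpha_2-1/(CN)]$. The same holds for $\Gamma_0$.

Both arcs are thus graphs of convex functions over one subinterval of $[7/16,9/16]$. Extend each function along its end tangents to $[0,1]$, and add $N^{-2}(u-3/4)_+$. This defines $c_l$. Both graphs contain $z(0)$, so $|c_l(1/2)|\le Cr$ and $c_l\in\mathcal C$.

At $x=\Phi^{-1}(\pi/2)$ we have $|\beta|\ge\kappa/C$. By Koebe's quarter theorem, $z(x+i\beta)$ is at distance at least $\kappa r/C$ from $z(\Gamma_0)$. The straight parts of the graph of $c_0$ are at horizontal distance at least $1/C$ from this point. □

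Let $Q_l=\Delta(G_l)_+$. This is $|\nabla G_l|$ times arc length on $\Gamma_l$. By the Cauchy–Riemann equations, $dQ_0=d\tilde u$ along $\Gamma_0$ and $dQ_1=d(\tilde u+F)$ along $\Gamma_1$. Along $\Gamma_1$, both $dQ_1/dx$ and $d\operatorname{Re}z/dx$ equal $\tilde u'(x)(1+O(\eta))$.

Hence $z$ carries $Q_l$ to the restriction of $T_{c_l,q_l}$ to the curved part of the graph, where $q_0=1$ and $q_1=1+O(\kappa)$. We put $q_1=1$ on the straight parts. We now fix $\kappa$ so small that also $|q_1-1|\le\varepsilon/2$ and $\nabla G_0\cdot\nabla G_1\ge\ell^2/C$.

The next lemma inverts the Laplacian at the cost of small sources on the two curves. It uses the rectangle and the weight
$$D=\{|x|<N',\ -2<y<N\},\qquad M(\tau)=|F(\tau)|\,e^y(1+y/N)^{-N}.$$
We have $|F|\le M$, and $M\asymp|F(x)|$ for $|y|\le2$. Since $M\le C|1-i\tau/N|^{-N}$,
$$M\le Ce^{-N/9}\qquad\text{on }D\cap\{\max(|x|,y)\ge N/2\}.\tag{8}$$
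Put $\delta=N^{-\theta-1/2}$ if $\theta>1/2$, and $\delta=N^{-\theta}$ otherwise. Then $r^2\le\delta$, and $\Lambda\delta\to0$ by (2).

**Lemma 3.** Let $v$ be a real measurable function on $D$ which vanishes below both curves and satisfies $|v|\le M$. There are a real function $v^*$ on $D$, vanishing below both curves, and real functions $a_l$ on $\Gamma_l$, such that $|v^*|\le C\delta M$, $|a_l|\le C\delta$ and
$$\Delta v^*=|z'|^2v+a_1Q_1-a_0Q_0\tag{9}$$
in the sense of distributions on $D$.

**Proof.** *Step 1: a weighted fundamental solution.* We use a kernel of Carleman–Faddeev type. For $\zeta\in D$ and $y>-2$, let
$$F_\zeta(\tau)=\frac{F(\tau)e^{-i\tau}}{(\tau-\bar\zeta+2iN)^{2N}},\qquad E(\tau,\zeta)=-\frac1{2\pi}\operatorname{Re}\int_\tau^{i\infty}\frac{F_\zeta(t)}{F_\zeta(\zeta)}\,\frac{dt}{t-\zeta}.$$
The residue of the integrand is $1$. So $E$ does not depend on the path, and $\Delta E(\cdot,\zeta)$ is the unit mass at $\zeta$. For $|\tau|\le3N$, direct computation gives
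$$\Big|\frac{F_\zeta(\tau)}{F_\zeta(\zeta)}\Big|=\frac{M(\tau)}{M(\zeta)}\Big(1+\frac{|\tau-\zeta|^2}{4(N+y)(N+\operatorname{Im}\zeta)}\Big)^{-N}\le\frac{M(\tau)}{M(\zeta)}\,e^{-|\tau-\zeta|^2/(CN)}.$$

In the half plane $y>-2$ we have $\partial_y\log|F_\zeta|\le-1$ and $|\nabla\log|F_\zeta||\le C$. Hence $|F_\zeta|$ decays at exponential rate at least $1/2$ along the two rays from $\tau$ which make a fixed small angle with the vertical. One of these rays stays at distance at least $|\tau-\zeta|/C$ from $\zeta$. Integrating along it gives
$$|E(\tau,\zeta)|\le C\,\frac{M(\tau)}{M(\zeta)}\,\frac{e^{-|\tau-\zeta|^2/(CN)}}{|\tau-\zeta|}.$$

Let $\tilde v$ be the area integral of $E(\cdot,\zeta)|z'(\zeta)|^2v(\zeta)$ over $\zeta\in D$, so that $\Delta\tilde v=|z'|^2v1_D$. We have $|z'(\zeta)|^2\le Cr^2(1+|\zeta|)^{2\theta-2}$. The convolution of two radially decreasing functions is largest at the origin, so
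$$|\tilde v|\le CMr^2\int_0^\infty(1+t)^{2\theta-2}e^{-t^2/(CN)}\,dt\le C\delta M.$$
In the last step we bounded $(1+t)^{2\theta-2}$ by $t^{2\theta-2}$ if $\theta>1/2$, and by $t^{2\theta-1}$ otherwise. Interior estimates show that $\tilde v$ is $C^1$, with $|\nabla\tilde v|\le C\delta|F(x)|$ for $|y|\le1$, $|x|\le N'$.

*Step 2: zeros at the crossing points.* The function
$$\Theta(\tau)=e^{4i\tau}\Big(\frac{3+i\tau}{3-i\tau}\Big)^3\Big(\frac{N+i\tau}{N-i\tau}\Big)^N$$
is bounded by $C$ for $y>-5/2$ and equals $e^{2i\Phi}$ on the real axis. Therefore
$$S_n(\tau)=\Big(\frac{\Theta(\tau)-1}{\Theta'(x_n)(\tau-x_n)}\Big)^2$$
equals $1$ at $x_n$, vanishes at the other crossing points, and satisfies $|S_n|\le C/(1+|\tau-x_n|^2)$. In particular $\sum_n|S_n|\le C$. Put
$$H=\tilde v-\operatorname{Re}\Big(F\sum_n\frac{\tilde v(x_n)}{F(x_n)}S_n\Big).$$
Then $H$ has the same Laplacian as $\tilde v$, obeys the same bounds, and vanishes at every $x_n$.

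*Step 3: cutting off between the curves.* Consider the lens between $\Gamma_0$ and $\Gamma_1$ over $(x_n,x_{n+1})$. In it, $G_0$ and $G_1$ have opposite signs. Of the two positive harmonic functions $|G_0|,|G_1|$, let $G_-$ be the one which vanishes on the lower arc and $G_+$ the one which vanishes on the upper arc. Then $G_-+G_+=|\operatorname{Im}F|\le M\le Cr$. By Lemma 2,
$$G_-+G_+\asymp\ell|\beta|\asymp|F(x)|\min(x-x_n,\;x_{n+1}-x).$$
Since $|\beta'|\le1/2$, Step 2 gives $|H|\le C\delta(G_-+G_+)$ on the closed lens.

Let $H_0$ be harmonic in the lens, equal to $H$ on the lower arc and to $0$ on the upper arc. These boundary values are continuous by Step 2. Define
$$v^*=\begin{cases}H&\text{above both curves},\\ H-H_0&\text{in each lens},\\ 0&\text{below both curves}.\end{cases}$$
This function extends continuously across the curves.

The maximum principle gives $|H_0|\le C\delta G_+$. On the boundary of the lens, $|v^*|\le C\delta G_-$. Inside it,
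$$|\Delta v^*|\le Cr\ell^2,\qquad \Delta(G_-G_+)=-2\nabla G_0\cdot\nabla G_1\le-\ell^2/C.$$
A second application of the maximum principle gives, in the lens,
$$|v^*|\le C\delta G_-+CrG_-G_+\le C\delta G_-.$$
In particular $|v^*|\le C\delta M$ on $D$.

The open arcs are analytic. So $H_0$ is $C^1$ up to the upper arc and $v^*$ is $C^1$ up to the lower arc, where they respectively vanish. The bounds $|H_0|\le C\delta G_+$ and $|v^*|\le C\delta G_-$ show that the normal derivative of $v^*$ jumps by at most $C\delta|\nabla G_l|$ across $\Gamma_l$. This proves (9) away from the points $x_n$. These points are removable, since $v^*$ and the logarithmic potential of the right side of (9) are bounded near them. □

**Lemma 4.** Let $\varepsilon>0$, let $k$ be large, and let $\Lambda$ be given by (2). There are convex $c_0,c_1\in\mathcal C$ with $d(c_0,c_1)\ge k^{-\theta}/C$, and real measurable $g_{lj}$, such that (3) and (4) hold. Here $C$ may depend on $\varepsilon$.

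**Proof.** Take the functions $c_l$ of Lemma 2. We construct $g_l(\lambda)$ for complex $|\lambda|\le2\Lambda$. All objects will be holomorphic in $\lambda$ and real for real $\lambda$.

*Step 1: an exponentially small defect.* Let $w_0=(G_1)_+-(G_0)_+$ for $|y|<2$, and $w_0=\operatorname{Im}F$ for $y>1$. The two definitions agree on the overlap. The function $w_0$ vanishes below both curves, $|w_0|\le M$, and $\Delta w_0=Q_1-Q_0$.

Using Lemma 3 and scaling, define $w_{j+1}=(-w_j)^*$, so that $|w_j|\le(C\delta)^jM$. Since $\Lambda\delta\to0$, the sum $w=\sum_j\lambda^jw_j$ satisfies $|w|\le2M$ and
$$(\Delta+\lambda|z'|^2)w=(1+a_1(\lambda))Q_1-(1+a_0(\lambda))Q_0,\qquad|a_l(\lambda)|\le C\Lambda\delta.\tag{10}$$

Choose $\chi\in C_c^\infty(D)$ with $\|\chi\|_{C^2}\le C$ which equals $1$ on $\{|x|\le N/2,\ -1\le y\le N/2\}$. Transfer $\chi a_l$ to the curved part of the graph of $c_l$ by the map $z$, and extend it by $0$ to the straight parts. Put
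$$\tilde g_l=q_l(1+\chi a_l),\qquad \tilde T_\lambda=T_{c_1,\tilde g_1}-T_{c_0,\tilde g_0}.$$

Let $\psi$ solve $(\Delta+\lambda)\psi=0$ in the plane. Then $\Psi=\psi\circ z$ solves $(\Delta+\lambda|z'|^2)\Psi=0$. By (10), the curved parts contribute to $\int\psi\,d\tilde T_\lambda$ the amount
$$\int_Dw\,(2\nabla\chi\cdot\nabla\Psi+\Psi\Delta\chi)+\int(1-\chi)\Psi\,d(Q_1-Q_0).$$
Where the derivatives of $\chi$ do not vanish, either $w=0$ or (8) applies. The second integral involves only $|x|\ge N/2$. There the two curves, and the densities $dQ_l/dx$, differ by $O(\eta)=O(Ne^{-N/9})$. The straight parts start at the common points $z(\pm N')$, with slopes which differ by the same order. Altogether,
$$\Big|\int\psi\,d\tilde T_\lambda\Big|\le Ce^{-N/10}\|\psi\|_{C^1(|z|\le R)}.\tag{11}$$

*Step 2: exact cancellation.* The graph of $c_0$ has a corner at $u=3/4$. Take polar coordinates $(t,\vartheta)$ about the corner in which the graph contains the two segments $0\le t\le1/8$ with $\vartheta=0$ and $\vartheta=\pi-\vartheta_0$. Here $\vartheta_0\asymp N^{-2}$. Let
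$$B_j(t)=t^j\sum_{p\ge0}\frac{j!\,(-\lambda t^2/4)^p}{p!\,(j+p)!},\tag{12}$$
which for $\lambda>0$ is a nonzero multiple of $J_j(\sqrt\lambda\,t)$. The functions
$$B_j(t)\cos j\vartheta,\qquad B_j(t)\sin j\vartheta,\qquad0\le j\le k,\tag{13}$$
solve $(\Delta+\lambda)\psi=0$. Since $|\lambda|\le k^2$, their norms in (11) are at most $C^k$.

Let $e_j$ and $e_j'$ be the integrals of the cosine and sine functions in (13) against $\tilde T_\lambda$. We seek densities $m_1,m_2$ on the two segments such that, for $0\le j\le k$,
$$\int B_jm_1\,dt+\cos(j(\pi-\vartheta_0))\int B_jm_2\,dt=e_j,\qquad \sin(j(\pi-\vartheta_0))\int B_jm_2\,dt=e_j'.$$
For $j=0$ the second equation is trivial, and we require $\int B_0m_2\,dt=0$. For $1\le j\le k$ the sine has modulus at least $1/(CN^2)$. By (11) and Basic Fact 2, there are solutions with
$$|m_1|+|m_2|\le C^kN^2e^{-N/10}.$$
Now fix $A$ so large that this bound tends to $0$ for $N=Ak$. Lemma 2 then gives $d(c_0,c_1)\ge k^{-\theta}/C$.

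Put $g_1=\tilde g_1$, and define $g_0$ by adding the measures $m_1\,dt$ and $m_2\,dt$ to $T_{c_0,\tilde g_0}$. Then $T_\lambda$ annihilates all the functions (13). Moreover $g_l(\lambda)-q_l\to0$, uniformly on $[0,1]$ and in $|\lambda|\le2\Lambda$. Cauchy's estimate gives the inequality in (3). The case $j=0$, $\lambda=0$ of (13) gives the equality.

Finally let $\lambda=|\xi|^2\le\Lambda$. In the Jacobi–Anger expansion about the corner, only the orders $|j|>k$ survive. Since $\sqrt\Lambda\le\sqrt k\log k$,
$$|\phi_{T_\lambda}(\xi)|\le C\sum_{j>k}\frac{(C\sqrt\Lambda)^j}{j!}\le k^{-k/3}$$
for large $k$. This is (4). □

## 3 Examples

**Lipschitz functions.** If $|c'|\le L$, then $\theta=\frac2\pi\arctan(1/L)$. For $L=1/\sqrt3,\ 1,\ \sqrt3$, the exponents under (iii) are $2/3,\ 1/2,\ 1/3$. Thus the Lipschitz constant governs the exponent of the rate, which tends to $0$ as $L\to\infty$. Part (c) applies when $L<1$.

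**Monotone functions.** If $0\le c'\le L$, then $\theta=1-\frac1\pi\arctan L>1/2$. So monotonicity improves the exponent, and part (c) applies for every $L$.

**Convex and unimodal functions.** The lower bounds use only convex functions. After the reflection $y\mapsto-y$ they use only concave, hence unimodal, functions. Adding either restriction to $\mathcal C$ leaves the minimax rate unchanged.

**Constant scale.** For normal errors with a constant unknown $s$, as in [11], the minimax risk under (i) and (ii) is at most $C\log\log\nu/\log\nu$ (Basic Fact 3). For $\theta>1/2$, letting $s$ vary in any fixed interval, however short, therefore costs a power of $\log\nu/\log\log\nu$.

We have not determined the exact rate under (iii′) for $\theta\le1/2$, where part (a) still gives an upper bound. The functions $s$ used in part (c) oscillate rapidly, so that part says nothing about models with a smoothness bound on $s$.

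## Appendix

**Basic Facts about band-limited densities and moments.**

**1.** There is a positive radial density $h$ on $\mathbb R^2$ such that $\int|z|^2h\le\sigma^2/2$, $\phi_h$ has compact support, and $|\Delta^jh|\le C^jh$ for all $j\ge0$.

Proof: Let $\psi\ge0$ be a nonzero radial Schwartz function with compact spectrum, and put $h=\psi*(1+|z|)^{-5}$. Then $h\asymp(1+|z|)^{-5}$. Let $\psi_1$ be a Schwartz function whose transform equals $-|\xi|^2$ on the spectrum of $\psi$. Then $\Delta^jh=\psi_1*\Delta^{j-1}h$ and $|\psi_1|*h\le Ch$. Use induction, then normalize and rescale. □

**2.** Let $|\lambda|\le k^2$ and let $B_j$ be given by (12). For any numbers $e_0,\dots,e_k$ there is a function $m$ on $[0,1/8]$ with $\int B_jm\,dt=e_j$ and $|m|\le C^k\max_j|e_j|$. It depends linearly on the $e_j$ and holomorphically on $\lambda$, and is real for real data.

Proof: We use Vekua's inversion formula [12],
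$$t^j=B_j(t)+\int_0^1\sum_{p\ge1}\frac{(\lambda t^2/4)^p\,(v(1-v))^{p-1}}{p!\,(p-1)!}\,B_j(vt)\,dv.$$
To check it, note that for $n\ge1$ the coefficient of $t^j(\lambda t^2/4)^n$ on the right is
$$\frac{j!}{n!\,(j+2n-1)!}\sum_{p=0}^n(-1)^{n-p}\binom np\frac{(j+2n-p-1)!}{(j+n-p)!}.$$
The sum is the $n$-th difference of a polynomial in $p$ of degree $n-1$, so it vanishes.

Thus $t^j=B_j(t)+\int_0^t\mathcal K(t,t')B_j(t')\,dt'$, where the kernel does not depend on $j$ and $|\mathcal K|\le|\lambda|e^{\sqrt{|\lambda|}}$. Let $\Pi$ be the polynomial of degree at most $k$ with $\int_0^{1/8}t^j\Pi\,dt=e_j$. The orthonormal Legendre polynomials of degree at most $k$ on $[0,1/8]$ have coefficients bounded by $C^k$, so $|\Pi|\le C^k\max_j|e_j|$. Take
$$m(t')=\Pi(t')+\int_{t'}^{1/8}\mathcal K(t,t')\Pi(t)\,dt.\qquad\square$$

**3.** Under (i), (ii) and (iii′) with $s$ constant but unknown, the minimax risk is at most $C\log\log\nu/\log\nu$.

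Proof: This fact serves only for comparison. It follows from a routine moment argument in the spirit of [14]. Choose $(c,f,s)$ so that the moments of $Z$ of order at most $2k$ are closest to the empirical ones, in maximum norm and up to $\nu^{-1/2}$. With probability at least $1-k^{Ck}\nu^{-1/2}$, the fitted and the true moments differ by at most $3\nu^{-1/4}$.

Label these two models $0$ and $1$, so that model $1$ has the larger error variance. Removing the smaller normal component by Hermite polynomials multiplies the discrepancy by at most $k^{Ck}$. Take $k=\lfloor\log\nu/(C\log\log\nu)\rfloor$ with $C$ large. Then, outside an event of probability at most $\nu^{-1/4}$, the moments up to order $2k$ of
$$P_0=T_{c_0,f_0}\qquad\text{and}\qquad P_1=T_{c_1,f_1}*\mathcal N(0,vI)$$
differ by at most $k^{-3k}$, where $v\ge0$ is the difference of the variances. In particular $\int|z|^{2k}dP_l\le C^k$. Taylor's formula gives $|\phi_{P_1}-\phi_{P_0}|\le2^{-k}$ for $|\xi|\le k/C$.

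Choose a point $z_0$ on the graph of $c_0$ whose distance $t$ from the graph of $c_1$ is at least $d(c_0,c_1)/C$. Let $\psi\ge0$ be a fixed Schwartz function with $\psi(0)>0$ and spectrum in a sufficiently small disc. Put $\psi_k=\psi(k(\cdot-z_0))$. Then $\int\psi_k\,dP_0\ge1/(Ck)$, and hence $\int\psi_k\,dP_1\ge1/(Ck)$.

If $v>0$, the density of $P_1$ is at most $Cv^{-1/2}$, so this inequality forces $v\le C/k^2$. Consequently $\psi_k*\mathcal N(0,vI)\le C(k|z-z_0|)^{-2}$, which gives $\int\psi_k\,dP_1\le C/(k^2t)$. Therefore $t\le C/k$. □
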